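\documentclass[11pt,a4paper,reqno,oneside]{article}
\usepackage{latexsym,amsfonts,amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Om}{\Omega}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\fin}{\par\hfill{$\blacksquare$}\par\medskip}

\begin{document}
\title{Optimality of the Ball for Hinged Plates\\
among Convex Domains in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the plate energy $\int_\Om(1-\sigma)|D^2u|^2+\sigma(\Delta u)^2$ on
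$H^2(\Om)\cap H^1_0(\Om)$, in any dimension $N\geq2$ and for any Poisson ratio
$-1/(N-1)<\sigma<1$. We prove that, at prescribed volume, the ball is the only
minimizer of the first eigenvalue among convex domains, and among bounded $C^2$
domains with nonnegative mean curvature. If $(1-\sigma)(N-1)\leq\max\{4,N/4\}$,
in particular if $N\leq4$, this holds among all bounded Lipschitz domains. For
all $N$ and $\sigma$ as above, the ball is also the only bounded Lipschitz domain
of given volume which minimizes the buckling load, or which maximizes the
compliance under a uniform load. The main tool is a sharp lower bound, attained
by spheres, for a Schr\"odinger operator with a curvature potential on closed
hypersurfaces of given area.
\end{abstract}

\section{Introduction}

Convexity is a classical way to obtain optimal shapes. Van Goethem \cite{VG}
showed that the eigenvalues of symmetric elliptic operators of any even order,
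with Dirichlet conditions, can be minimized over the class $C_m(D)$ of convex
subsets of volume $m$ of a box $D$. He also pointed out
\cite[Remark 4.7]{VG} a case which escapes his method, because the eigenvalues
are not monotone with respect to inclusion: fourth order operators on
\[
V(\Om)=H^2(\Om)\cap H^1_0(\Om).
\]
This is the energy space of the hinged, or simply supported, plate. Our purpose
is to find the optimal shape for isotropic hinged plates in every dimension.

Throughout the paper $N\geq2$, $-1/(N-1)<\sigma<1$, and $\Om\subset\R^N$ is a
bounded Lipschitz domain. In this range of $\sigma$ the form
\[
Q(u)=(1-\sigma)|D^2u|^2+\sigma(\Delta u)^2
\]
is positive definite. The first eigenvalue, the buckling load and the compliance
of the plate are
\[
\lambda(\Om)=\min\frac{\int_\Om Q(u)}{\int_\Om u^2},\qquad
\Lambda(\Om)=\min\frac{\int_\Om Q(u)}{\int_\Om|\nabla u|^2},\qquad
T(\Om)=\max\frac{(\int_\Om u)^2}{\int_\Om Q(u)},
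\]
where $u$ runs over $V(\Om)\setminus\{0\}$. We prove that, at fixed volume, the
ball is the only minimizer of $\lambda$ among convex domains and among $C^2$
domains with nonnegative mean curvature (Theorem \ref{freq}). No such assumption
on $\Om$ is needed when $(1-\sigma)(N-1)\leq\max\{4,N/4\}$. For all $N$ and
$\sigma$, and among all bounded Lipschitz domains, the ball is the only minimizer
of $\Lambda$ and the only maximizer of $T$ (Theorems \ref{buck} and \ref{SV}).

For clamped plates, the corresponding statement on the first eigenvalue is
Rayleigh's conjecture. It was proved by Nadirashvili \cite{Na} for $N=2$ and by
Ashbaugh and Benguria \cite{AB} for $N=2,3$. Higher dimensions are treated in
the recent preprints \cite{Su,DSZ,six}; see also \cite{DSZ2} for the clamped
buckling load. In these problems the energy reduces to $\int(\Delta u)^2$. For a
hinged plate with $C^2$ boundary and mean curvature $H$ one has instead
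\begin{equation}\label{reilly}
\int_\Om Q(u)=\int_\Om(\Delta u)^2-(1-\sigma)\int_{\partial\Om}H\,(\partial_\nu u)^2 .
\end{equation}
If $\sigma=1$, the Faber--Krahn inequality settles the problem. If $\sigma<1$,
the boundary term lowers the energy of a convex plate, and rearranging $\Delta u$
gives no control on it. Approximation by polytopes does not help, since this term
is lost in the limit: this is Babu\v{s}ka's paradox (see \cite{GGS}). The
isoperimetric question for hinged plates is mentioned by Chasman \cite{Ch}, and
Buoso and Lamberti \cite{BL} proved that balls are critical shapes. To our
knowledge, no published result identifies the global minimizer for $\sigma<1$.

We work on the level sets of $u$, as in Talenti's comparison method \cite{Ta}. For
the first eigenvalue in low dimension, the isoperimetric inequality and the
Minkowski inequality of \cite{AFM} are enough. In high dimension we need more.
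The energy sees the curvature of a level set only with the weight $|\nabla u|$,
while those two inequalities allow the curvature to sit where $|\nabla u|$ is
small. The mixed second derivatives of $u$ penalize such a distribution. To use
them without any loss on the ball, we prove a sharp weighted inequality on closed
hypersurfaces (Theorem \ref{geo}). It is a higher dimensional counterpart of a
result of Exner, Harrell and Loss on closed curves \cite{EHL}. Its proof follows
Brendle's version \cite{Br1,Br2} of the Alexandrov--Bakelman--Pucci method. The
constants in \cite{Br1,Br2} are those of flat space, and we reach the constant of
the sphere by replacing the linear auxiliary equation with a quasilinear one.

\section{Preliminary results}

We shall always write
\[
n=N-1,\qquad d=(1-\sigma)(N-1)\in(0,N).
\]
The ball of radius $r$ centered at the origin is $B_r$. For a hypersurface with
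outer normal $\nu$, we denote by $\II$ the second fundamental form, by
$H=\tr\II$ the mean curvature, and by $\II^\circ$ the trace-free part of $\II$.
Thus $H=n$ on the unit sphere $\Sp^n$.

\begin{lem}\label{mink}
If $E\subset\R^N$ is a bounded open set with smooth boundary and $|E|=|B_r|$, then
\[
|\partial E|\geq|\partial B_r|,\qquad
\int_{\partial E}|H|\geq\frac nr\,|\partial B_r| .
\]
\end{lem}
\pf The first inequality is the isoperimetric one. For $N\geq3$ the second is the
volumetric Minkowski inequality of Agostiniani, Fogagnolo and Mazzieri \cite{AFM}.
For $N=2$ it says that the total absolute curvature is at least $2\pi$.
\fin

Convexity will be used only through the following positivity property. For smooth
planar convex plates it goes back to Parini and Stylianou \cite{PS}.

\begin{lem}\label{super}
Let $\Om$ be convex, or of class $C^2$ with $H\geq0$. Then the minimum defining
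$\lambda(\Om)$ is attained by a function $u\geq0$ with $-\Delta u\geq0$.
\end{lem}
\pf In both cases the inverse $G$ of the Dirichlet Laplacian is bounded from
$L^2(\Om)$ to $V(\Om)$ (see \cite[Chapters 2 and 3]{Gri}). Put
\[
{\cal N}(u,v)=\int_\Om\Delta u\,\Delta v-D^2u:D^2v,
\]
so that $\int Q(u)=\int(\Delta u)^2-(1-\sigma){\cal N}(u,u)$. We claim that
\begin{equation}\label{pos}
{\cal N}(u_1,u_2)\geq0\qquad\mbox{if }u_i=Gf_i\mbox{ with }f_i\geq0 .
\end{equation}
Granted this, let $u=Gf$ be a minimizer and $\tilde u=G|f|$. Then
$\tilde u\geq|u|$ and
${\cal N}(\tilde u,\tilde u)-{\cal N}(u,u)=4{\cal N}(Gf^+,Gf^-)\geq0$, so
$\tilde u$ is a minimizer too.

If $\Om$ is $C^2$, then
${\cal N}(u_1,u_2)=\int_{\partial\Om}H\,\partial_\nu u_1\,\partial_\nu u_2$ by
(\ref{reilly}), and (\ref{pos}) follows.

Let now $\Om$ be convex. By density we may take $f_i\in C^\infty_0(\Om)$. Let
$\psi>0$ be the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\mu$.
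It is Lipschitz continuous, and it is log-concave by \cite{BrL}. The functions
$\tau_i=u_i/\psi\geq0$ are given by
\[
\tau_i(x)=\int_0^\infty e^{-\mu t}\,\mathbb E_x\bigl[(f_i/\psi)(X_t)\bigr]\,dt,
\]
where $X_t$ is the conservative diffusion in $\Om$ with generator
$\Delta+2\nabla\log\psi\cdot\nabla$. Since $\log\psi$ is concave, the distance
between two paths driven by the same Brownian motion does not increase. Hence
$\tau_i$ is bounded and Lipschitz continuous.

For a regular value $t$ of $\psi$, the set $\{\psi>t\}$ is smooth and convex. Call
$\Gamma_t$ its boundary and $\nabla'$ the tangential gradient. Integrating by
parts in $\{\psi>t\}$ and then on $\Gamma_t$, we see that the contribution of
$\{\psi>t\}$ to ${\cal N}(u_1,u_2)$ is
\[
\int_{\Gamma_t}H\,\partial_\nu u_1\,\partial_\nu u_2
-D^2u_1(\nu,\nabla'u_2)-D^2u_2(\nu,\nabla'u_1)-\II(\nabla'u_1,\nabla'u_2).
\]
On $\Gamma_t$ we have $\nabla'u_i=O(t)$ and
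$\partial_\nu u_i=-\tau_i|\nabla\psi|+O(t)$. By convexity, $|\II|\leq H$ and
$\int_{\Gamma_t}H$ is bounded. The contribution is therefore at least
\[
-Ct\Bigl(1+\int_{\Gamma_t}|D^2u_1|+|D^2u_2|\Bigr).
\]
The bracket is integrable near $t=0$ by the coarea formula, so this bound tends
to $0$ along a sequence $t\to0$. This proves (\ref{pos}).
\fin

Since we cannot approximate the domain, we approximate the function.

\begin{defi}
A \emph{regular pair} $(O,u)$ consists of a bounded open set $O$ and a polynomial
$u$ such that $u>0$ in $O$ and $u=0$ on $\partial O$.
\end{defi}

\begin{lem}\label{approx}
For $u\in V(\Om)$ there are regular pairs $(O_k,u_k)$ with
$\overline{O_k}\subset\Om$ such that
\[
1_{O_k}u_k\to u^+\ \mbox{ in }H^1(\Om),\qquad
1_{O_k}D^2u_k\to1_{\{u>0\}}D^2u\ \mbox{ in }L^2(\Om).
\]
If $\Om$ is convex or $C^2$ and $-\Delta u\geq0$, we may also require
$-\Delta u_k\geq0$ in $O_k$.
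\end{lem}
\pf Recall that $\nabla u$ and $D^2u$ vanish a.e.\ on $\{u=0\}$. So it is enough
to find polynomials $u_k\to u$ in $H^2(\Om)$ which are negative on $\partial\Om$,
and to set $O_k=\Om\cap\{u_k>0\}$. By mollification and Weierstrass' theorem, we
may look for continuous functions of $H^2(\R^N)$ instead of polynomials. Extend
$u$ to $H^2(\R^N)$. If $N\leq3$, the functions $u-1/k$ will do.

If $N\geq4$, take $v_k\in C_0^\infty(\R^N)$ converging to $u$ in $H^2(\R^N)$. Put
$f_k=|(1-\Delta)(v_k-u)|$, and let ${\cal G}$ be the kernel of $(1-\Delta)^{-1}$.
Since $u$ has zero trace, $v_k\leq{\cal G}*f_k$ a.e.\ on $\partial\Om$. In fact
this holds at every $x_0\in\partial\Om$. Indeed, for small $\rho$ the mean of
${\cal G}(\cdot-y)$ over $\partial\Om\cap B(x_0,\rho)$ is at most
$C{\cal G}(x_0-y)$, so dominated convergence applies whenever
${\cal G}*f_k(x_0)$ is finite. By monotone convergence and compactness, the
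continuous function
\[
v_k-{\cal G}*\min\{f_k,L_k\}-1/k
\]
is negative on $\partial\Om$ if the constant $L_k$ is large. It tends to $u$ in
$H^2(\Om)$, because $f_k\to0$ in $L^2$.

For the last statement, we may assume by density that $u=Gf$ with
$0\leq f\in C_0^\infty(\Om)$. Then $u\in C(\overline\Om)\cap C^\infty(\Om)$.
Approximate $u-2/k$ in $C^2$, on the compact set $\{u\geq1/k\}$, by a polynomial
$u_k$. After subtracting a small multiple of $|x|^2$ we have $-\Delta u_k\geq0$ on
this set, and we take $O_k=\{u>1/k,\ u_k>0\}$.
\fin

We end with some facts on Bessel functions. Let $j_1<j_2<\dots$ be the positive
zeros of $J_{N/2-1}$. For $0<r<j_1$ we define
\[
\alpha=\frac{J_{N/2}(r)}{J_{N/2-1}(r)},\qquad
\beta=\frac{I_{N/2}(r)}{I_{N/2-1}(r)},\qquad
c=\frac{\alpha-\beta}{\alpha+\beta},\qquad
e=\frac{2\alpha\beta}{\alpha+\beta},
\]
\[
\delta_2=\frac r\alpha,\qquad\delta_4=\frac{2r}{\alpha+\beta},\qquad
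M_\ell=\delta_\ell(N-\delta_\ell)-r\delta_\ell'\quad(\ell=2,4).
\]
For a function $F$ of $r$ we write $\dv F=F'+nF/r$.

\begin{lem}\label{bessel}
The following properties hold on $(0,j_1)$.
\begin{itemize}
\item[(i)] $\delta_2$ and $\delta_4$ decrease strictly from $N$ to $0$. Moreover
$M_2=r^2$ and $M_4=2cr^2$.
\item[(ii)] $c\geq0$, $c'\geq0$, $e=c'+c\,\delta_4/r$ and $\dv e=1+c^2$.
\item[(iii)] $M_\ell\geq(\delta_\ell+\ell)(N-\delta_\ell)$ for $\ell=2,4$, and
$M_4>\frac N2(N-\delta_4)$.
\end{itemize}
\end{lem}
\pf All the identities follow by substitution from the Riccati equations
\[
\alpha'=1+\alpha^2-n\alpha/r,\qquad\beta'=1-\beta^2-n\beta/r .
\]
We also have the classical expansions (see \cite[Chapter XV]{Wa})
\[
\frac\alpha r=\sum_k\frac2{j_k^2-r^2},\qquad
\frac\beta r=\sum_k\frac2{j_k^2+r^2},\qquad\sum_k\frac2{j_k^2}=\frac1N .
\]
They show that $\alpha/\beta\geq1$ is increasing, and that
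\[
\frac1{\delta_\ell}=\sum_k\frac{2j_k^{\ell-2}}{j_k^\ell-r^\ell}.
\]
This completes (i) and (ii).

The reciprocal of a sum of reciprocals of positive affine functions is concave. So
$\delta_\ell$ is a concave function of $r^\ell$, whence
$-r\delta_\ell'\geq\ell(N-\delta_\ell)$. This is the first bound in (iii), and it
implies the second one where $\delta_4\geq N/2$. Suppose $\delta_4(r)<N/2$. Since
$\delta_2\leq\delta_4$, there is $r_0<r$ with $\delta_2(r_0)=N/2$, and therefore
$r^2>M_2(r_0)>N^2/4$. Since $c=1-\beta\delta_4/r\geq1-\delta_4/N$, the second
bound follows from $M_4=2cr^2$.
\fin

\section{The Geometric Result}

The inequality which allows us to treat every dimension is the following.

\begin{teo}\label{geo}
Let $n\geq2$, let $\Sigma\subset\R^{n+1}$ be a smooth compact hypersurface without
boundary, and let $f>0$ be smooth on $\Sigma$. Then
\[
\int_\Sigma f\Bigl[H^2+\frac{n+7}{n-1}
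\bigl(|\II^\circ|^2+2|\nabla\log f|^2\bigr)\Bigr]
\ \geq\ n^2\Bigl(\frac{|\Sp^n|}{|\Sigma|}\Bigr)^{2/n}\int_\Sigma f .
\]
Equality holds if $\Sigma$ is a sphere and $f$ is constant.
\end{teo}
\pf All differential operators in this proof are those of $\Sigma$. Let
$\theta=(n-1)/(n+7)$, and let ${\cal E}$ be the expression in square brackets.
Arguing on each component, we may assume that $\Sigma$ is connected. After a
dilation, $\int f{\cal E}=n^2\int f$. We have to prove that
$|\Sigma|\geq|\Sp^n|$.

\medskip\noindent\emph{Step 1: the auxiliary equation.} Put $a=1/2$ if $n\geq3$
and $a=2/3$ if $n=2$. Fix $0<\rho<1$ and define
\[
\gamma(t)=\max\Bigl\{1,\frac a{\sqrt{1-\min\{t,\rho\}^2}}\Bigr\},\qquad
X(\xi)=\frac\xi{|\xi|}\int_0^{|\xi|}\gamma(t)\,dt
\]
for tangent vectors $\xi$. The differential $DX(\xi)$ is symmetric and Lipschitz
continuous in $\xi$. It has the eigenvalue $\gamma(|\xi|)$ along $\xi$, and the
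eigenvalue $|X(\xi)|/|\xi|\in[1,\gamma(|\xi|)]$ on $\xi^\perp$. In particular $X$
is the gradient of a uniformly convex function with bounded Hessian. Since
$\int f(n^2-{\cal E})=0$, the direct method gives a solution $w$ of
\begin{equation}\label{aux}
\dv\bigl(fX(\nabla w)\bigr)=f\,\frac{n^2-{\cal E}}{2n}\qquad\mbox{on }\Sigma .
\end{equation}
By the De Giorgi--Nash and Schauder theorems, $w\in C^2(\Sigma)$.

On the set $\Sigma'=\{|\nabla w|<\rho\}$ we write $X=X(\nabla w)$,
$S=DX(\nabla w)$ and
\[
y=\sqrt{1-|\nabla w|^2},\quad b=\max\{y,a\},\quad
P=\frac{\tr(SD^2w)}n,\quad\eta=\frac{y\,|\tr(S\,\II)|}n .
\]
Notice that $y\det S\geq y\gamma(|\nabla w|)=b$ and $nP=\dv X$.

\medskip\noindent\emph{Step 2: a pointwise bound.} We claim that
\begin{equation}\label{point}
(P+\eta)_+^n+(P-\eta)_+^n\leq b\qquad\mbox{on }\Sigma'.
\end{equation}
The matrix $yS$ has one eigenvalue $b$ and $n-1$ eigenvalues equal to some
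$b'\in[0,b]$. Split it into its trace and trace-free parts. The Cauchy--Schwarz
inequality gives
\begin{align*}
n^2\eta^2&\leq\Bigl[\Bigl(b'+\frac{b-b'}n\Bigr)^2
+\theta\,\frac{n-1}n(b-b')^2\Bigr]\bigl(H^2+\theta^{-1}|\II^\circ|^2\bigr)\\
&\leq b^2\bigl(H^2+\theta^{-1}|\II^\circ|^2\bigr),
\end{align*}
because the square bracket is convex in $b'$ and at most $b^2$ at $b'=0$ and
$b'=b$. By (\ref{aux}) and Young's inequality,
\[
P=\frac12-\frac{\cal E}{2n^2}-\frac{X\cdot\nabla\log f}n
\leq P_0-\frac{\eta^2}{2b^2},\qquad P_0:=\frac12+\frac{\theta|X|^2}4 .
\]
In proving (\ref{point}) we may thus assume $P=P_0-\eta^2/(2b^2)$. Then
$P+\eta\leq K:=P_0+b^2/2$. On the interval where $\eta\leq P$, the function
$(P+\eta)^2+(P-\eta)^2$ is convex in $\eta^2$. It equals $2P_0^2$ at one end and
is at most $K^2$ at the other. So (\ref{point}) will follow from
\begin{equation}\label{two}
K^n\leq b\qquad\mbox{and}\qquad2P_0^2K^{n-2}\leq b .
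\end{equation}

Suppose first that $y\leq a$, so that $b=a$ and
$|X|\leq\sqrt{1-a^2}+a\arcsin a$. If $n=2$, then $|X|^2<1.6$ and $\theta=1/9$.
Hence $P_0<0.55$ and $K<0.78$, which gives (\ref{two}). If $n\geq3$, then
$|X|^2<4/3$, so $P_0\leq\frac12+\frac\theta3$ and $K\leq\frac58+\frac\theta3$.
Both quantities in (\ref{two}) are then at most
\[
\frac12\Bigl(1+\frac{2\theta}3\Bigr)^2\Bigl(\frac58+\frac\theta3\Bigr)^{n-2}
\leq\frac12\exp\Bigl(\frac{(n+2)\theta}3-\frac{3(n-2)}8\Bigr)\leq\frac12,
\]
since $8(n+2)(n-1)\leq9(n-2)(n+7)$ for $n\geq3$.

Suppose now that $y\geq a$, so that $b=y$ and $|X|^2=1-y^2$. As a function of
$y^2$, the number $K$ is affine, and thus $K^n-y$ is convex. It vanishes at $y=1$,
and it is nonpositive at $y=a$ by the first case. Hence $K^n\leq b$. If $n=2$, we
still have $P_0<0.55$, so $2P_0^2<a\leq b$. If $n\geq3$, we use
$K\leq1-|X|^2/4$ and $\theta\leq(n-2)/4$ to get
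\[
2P_0^2K^{n-2}\leq\frac12\exp\Bigl(\bigl(\theta-\tfrac{n-2}4\bigr)|X|^2\Bigr)
\leq\frac12\leq b .
\]
This proves (\ref{two}), and with it (\ref{point}).

\medskip\noindent\emph{Step 3: the area formula.} Let $\xi\in\R^{n+1}$ with
$|\xi|<\rho$. At a minimum point $x\in\Sigma$ of $w(x)-\xi\cdot x$ we have
\[
\xi=\nabla w(x)+t\nu(x),\qquad t^2<\rho^2-|\nabla w|^2\leq\rho^2y^2,\qquad
D^2w+t\,\II\geq0 .
\]
At such a point $1-|\xi|^2=y^2-t^2$. The Jacobian of $(x,t)\mapsto\nabla w+t\nu$
is $\det(D^2w+t\,\II)$, and the arithmetic-geometric mean inequality bounds it by
\[
\frac1{\det S}\Bigl(\frac{\tr\bigl(S(D^2w+t\,\II)\bigr)}n\Bigr)^n
\leq\frac yb\Bigl(P\pm\frac ty\,\eta\Bigr)_+^n,
\]
where the sign is that of $\tr(S\,\II)$. We apply the area formula and substitute
$t=\pm y\tau$:
\[
\int_{|\xi|<\rho}\frac{d\xi}{1-|\xi|^2}
\leq\int_{\Sigma'}\int_0^\rho
\frac{(P+\tau\eta)_+^n+(P-\tau\eta)_+^n}b\,\frac{d\tau}{1-\tau^2}.
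\]
The numerator is even and convex in $\tau$, so it is at most $b$ by
(\ref{point}). We obtain
\[
|\Sp^n|\int_0^\rho\frac{\tau^n\,d\tau}{1-\tau^2}
\leq|\Sigma|\int_0^\rho\frac{d\tau}{1-\tau^2}.
\]
As $\rho\to1$, both integrals diverge while their difference stays bounded. Hence
$|\Sigma|\geq|\Sp^n|$.
\fin

We now apply this theorem to the level sets of a regular pair $(O,u)$, with
$O\neq\emptyset$. Let $|O|=|B_{r_O}|$ and $s(r)=|\partial B_r|$. For
$0<r\leq r_O$, let $U(r)\geq0$ be the level such that
$E_r=O\cap\{u>U(r)\}$ has measure $|B_r|$, and let $\Sigma_r=\partial E_r$. A
nonconstant polynomial has negligible level sets and finitely many critical
values. So $U$ is continuous and decreasing, and $U(r_O)=0$. Except for finitely
many $r$, which we disregard, $U$ is smooth and $\Sigma_r$ is a smooth compact
hypersurface. We set
\[
g=|\nabla u|,\qquad h=-\Delta u,\qquad z=\frac{gH}n,\qquad
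\av F=\int_{\Sigma_r}\frac Fg\Big/\int_{\Sigma_r}\frac1g .
\]
The coarea formula reads $\int_OF=\int_0^{r_O}\av F\,s\,dr$. We shall use three
averaged slopes,
\[
p=-U'=s\Big/\int_{\Sigma_r}\frac1g,\qquad
q=\frac1s\int_{\Sigma_r}g=\frac1s\int_{E_r}h,\qquad
\tilde q=\frac1s\int_{E_r}|h| .
\]
Thus $\dv q=\av h$, $\dv\tilde q=\av{|h|}$, and $\tilde q=O(r)$ as $r\to0$.
Finally we define $Z\geq0$ by
\[
Z^2=\frac1{n^2}\Bigl\langle g^2\Bigl[H^2+\frac n{N-d}
\bigl(|\II^\circ|^2+2|\nabla'\log g|^2\bigr)\Bigr]\Bigr\rangle,
\]
where $\nabla'$ is the gradient along $\Sigma_r$.

\begin{lem}\label{level}
For every regular pair we have:
\begin{itemize}
\item[(a)] $\av{Q(u)}\geq(\dv q-d\av z)^2+d(N-d)Z^2$;
\item[(b)] $\av{Q(u)}\geq(\dv\tilde q-d\av{|z|})^2+d(N-d)Z^2$;
\item[(c)] $\av{g^2}=pq$, \ $\tilde q\geq q\geq(|\Sigma_r|/s)^2p\geq p$ \ and \
$Z\geq\av{|z|}\geq p/r$;
\item[(d)] $d(\tilde q^2-r^2Z^2)\leq2d\,\tilde q(\tilde q-p)$;
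\item[(e)] $d(q^2-r^2Z^2)\leq(d+2)\,q(q-p)$.
\end{itemize}
\end{lem}
\pf On $\Sigma_r$ the matrix $-D^2u$ has the tangential block $g\,\II$, the normal
entry $h-nz$, and mixed entries of norm $|\nabla'g|$. Since $1-\sigma=d/n$, we find
\[
Q(u)=(h-dz)^2+d(N-d)z^2+\frac dn\bigl(g^2|\II^\circ|^2+2|\nabla'g|^2\bigr).
\]
Jensen's inequality gives (a). It gives (b) as well, because
$(h-dz)^2\geq(|h|-d|z|)^2$. Statement (c) follows from the definitions, the
Cauchy--Schwarz inequality and Lemma \ref{mink}. The bound $rZ\geq p$ implies (d),
and it implies (e) if $d\leq2$.

It remains to prove (e) for $d>2$, in which case $n\geq2$. Put $x=p/q$, so that
$x\leq(s/|\Sigma_r|)^2\leq1$. Theorem \ref{geo} with $f=g$ yields
\[
\frac{r^2}{n^2}\Bigl\langle g^2\Bigl[H^2+\frac{n+7}{n-1}
\bigl(|\II^\circ|^2+2|\nabla'\log g|^2\bigr)\Bigr]\Bigr\rangle
\geq pq\Bigl(\frac s{|\Sigma_r|}\Bigr)^{2/n}\geq q^2x^{1+1/n}.
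\]
By (c) we also have $r^2\av{z^2}\geq q^2x^2$. We combine these two bounds with the
weights $\tau$ and $1-\tau$, where
\[
\tau=\frac n{n-1}\cdot\frac{d-2}d .
\]
Here $0<\tau\leq1$, because $2<d\leq2n$. Moreover
\[
\frac{(N-d)(d-2)}d\leq(\sqrt N-\sqrt2)^2=\frac{(N-2)^2}{(\sqrt N+\sqrt2)^2}
\leq\frac{(n-1)^2}{n+7},
\]
which means that $\tau\frac{n+7}{n-1}\leq\frac n{N-d}$. Therefore
\[
\frac{r^2Z^2}{q^2}\geq\tau x^{1+1/n}+(1-\tau)x^2
\geq1-\Bigl(2-\tau\,\frac{n-1}n\Bigr)(1-x)=1-\frac{d+2}d(1-x),
\]
and this is (e).
\fin

\section{Minimum Problems for the Eigenvalues.}

After Lemma \ref{level} both eigenvalue problems are one-dimensional. The next
lemma contains the computation which they share.

\begin{lem}\label{key}
Let $\ell\in\{2,4\}$, $\delta=\delta_\ell$ and $M=M_\ell$. Let $R$ be defined by
$\delta(R)=d$, and put $\phi=(\delta-d)/r$. Suppose that $0<r<R$ and that the real
numbers $p,w,y,Z,L$ satisfy
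\[
w\geq0,\qquad y\leq Z,\qquad d(w^2-r^2Z^2)\leq Lw(w-p).
\]
Then, with $\kappa=\bigl(M-L(N-\delta)\bigr)/r^2$,
\[
d(N-d)Z^2-2d\phi wy+\Bigl(\frac{n\phi}r-\phi'-\phi^2\Bigr)w^2
\geq\frac M{r^2}\,pw+\kappa\,w(w-p).
\]
\end{lem}
\pf By the definition of $M$,
\[
r^2\Bigl(\frac{n\phi}r-\phi'-\phi^2\Bigr)=M+2d(\delta-d)-d(N-d).
\]
We have $\delta>d$ and $2rwy\leq w^2+r^2Z^2$. Hence $r^2$ times the left-hand side
is at least
\[
Mw^2-d(N-\delta)(w^2-r^2Z^2)\geq Mw^2-L(N-\delta)\,w(w-p),
\]
which is $r^2$ times the right-hand side.
\fin

We begin with the buckling load, which requires no assumption on the curvature of
$\partial\Om$.

\begin{teo}\label{buck}
Let $N\geq2$ and $-1/(N-1)<\sigma<1$. Let $\Om\subset\R^N$ be a bounded Lipschitz
domain, and let $B$ be a ball of the same volume. Then
$\Lambda(\Om)\geq\Lambda(B)$, with equality only if $\Om$ is a ball.
\end{teo}
\pf We use Lemma \ref{key} with $\ell=2$, and by scaling we assume $B=B_R$. Let $J$
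be the radial solution of $\Delta J=-J$ in $B$ with $J=1$ on $\partial B$. Then
$\partial_\nu J=-\alpha(R)$. For $v=J-1$, formula (\ref{reilly}) gives
\[
\int_BQ(v)-|\nabla v|^2=\Bigl(\alpha(R)-\frac dR\,\alpha(R)^2\Bigr)|\partial B|=0 .
\]
Hence $\Lambda(B)\leq1$.

Let $(O,u)$ be a regular pair with $r_O<R$. We have
$\dv(\phi q^2)=2\phi q\dv q+(\phi'-n\phi/r)q^2$, and Lemma \ref{level}(a) gives
\[
\av{Q(u)}\geq2\phi q\,(\dv q-d\av z)-\phi^2q^2+d(N-d)Z^2 .
\]
By Lemma \ref{level}(c),(e), we may apply Lemma \ref{key} with $w=q$, $y=\av z$
and $L=d+2$. Since $M_2=r^2$, we get
\[
\av{Q(u)}-\dv(\phi q^2)\geq pq+\kappa\,q(q-p).
\]
The continuous function $\kappa$ is positive on $(0,R)$ by Lemma
\ref{bessel}(iii). Now integrate against $s\,dr$. The term $s\phi q^2$ tends to $0$
at the origin and is nonnegative at $r_O$, so
\begin{equation}\label{rem1}
\int_OQ(u)-|\nabla u|^2\ \geq\ \int_0^{r_O}\kappa\,q(q-p)\,s\,dr\ \geq\ 0 .
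\end{equation}
By Lemma \ref{approx}, every $u\in V(\Om)$ satisfies
\begin{equation}\label{half}
\int_{\{u>0\}}Q(u)\geq\int_{\{u>0\}}|\nabla u|^2 .
\end{equation}
Adding the same inequality for $-u$ gives $\Lambda(\Om)\geq1$. In particular
$\Lambda(B)=1$.

Suppose that $\Lambda(\Om)=1$. Then (\ref{half}) is an equality for some $u$ with
$u^+\neq0$. Let $(O_k,u_k)$ be given by Lemma \ref{approx}.

We first show that $|\{u>0\}|=|\Om|$. Otherwise, choose a ball $B'$ with
$|\{u>0\}|<|B'|<|B|$. For fixed $t>0$ and large $k$, the set
$E_{k,t}=O_k\cap\{u_k>t\}$ has measure less than $|B'|$. We apply the rescaled form
of (\ref{rem1}) to the pair $(E_{k,t},u_k-t)$, and let $k\to\infty$ and then
$t\to0$. This gives (\ref{half}) with the factor $\Lambda(B')>1$ on the right, a
contradiction.

Next, let $|E_{k,t}|=|B_{r_k(t)}|$. We change variables from $r$ to $t=U(r)$ in
(\ref{rem1}) and use Lemma \ref{level}(c). It follows that
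\[
\int_0^{\sup_{O_k}u_k}\kappa(r_k(t))\Bigl(\int_{E_{k,t}}-\Delta u_k\Bigr)
\Bigl(\frac{|\partial E_{k,t}|^2}{s(r_k(t))^2}-1\Bigr)dt\longrightarrow0 .
\]
For a.e.\ $t\in(0,\sup u)$, the sets $E_{k,t}$ converge in measure to $\{u>t\}$,
and $r_k(t)$ has a limit in $(0,R)$. The second factor tends to
$\int_{\{u>t\}}-\Delta u=\int_{\{u=t\}}|\nabla u|$, which is positive for a.e.\
such $t$. By Fatou's lemma and the lower semicontinuity of the perimeter, almost
all the sets $\{u>t\}$ give equality in the isoperimetric inequality. So they are
balls up to null sets, and the same is true of their increasing union $\{u>0\}$.
Since $|\{u>0\}|=|\Om|$ and $\Om$ is Lipschitz, $\Om$ is a ball.
\fin

We come to the first eigenvalue.

\begin{teo}\label{freq}
Let $N\geq2$ and $-1/(N-1)<\sigma<1$. Let $\Om\subset\R^N$ be a bounded Lipschitz
domain, and let $B$ be a ball of the same volume. Assume one of the following
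conditions:
\begin{itemize}
\item[(i)] $\Om$ is convex, or $\partial\Om$ is $C^2$ and has nonnegative mean
curvature;
\item[(ii)] $(1-\sigma)(N-1)\leq\max\{4,N/4\}$.
\end{itemize}
Then $\lambda(\Om)\geq\lambda(B)$, with equality only if $\Om$ is a ball.
\end{teo}
\pf We now use Lemma \ref{key} with $\ell=4$, and we assume $B=B_R$. Let $J$ and
$I$ be the radial solutions of $\Delta J=-J$ and $\Delta I=I$ in $B$ which equal
$1$ on $\partial B$. For $v=J-I$, formula (\ref{reilly}) and Green's formula give,
with $\alpha,\beta$ evaluated at $R$,
\[
\int_BQ(v)-v^2=4\int_BIJ-\frac dR(\alpha+\beta)^2|\partial B|
=(\alpha+\beta)\Bigl(2-\frac dR(\alpha+\beta)\Bigr)|\partial B|=0 .
\]
Hence $\lambda(B)\leq1$.

Let $(O,u)$ be a regular pair with $r_O<R$. In case (i) we also assume
$-\Delta u\geq0$ in $O$. Then $\tilde q=q$, and we put $L=d+2$. In case (ii) we put
$L=2d$. In both cases Lemma \ref{level}(d),(e) gives
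\[
d(\tilde q^2-r^2Z^2)\leq L\,\tilde q(\tilde q-p).
\]
Moreover $L\leq d+4$ or $L\leq N/2$. So the function $\kappa$ of Lemma \ref{key}
is positive on $(0,R)$, by Lemma \ref{bessel}(iii).

Set $y=\av{|z|}$ and
\[
A=\phi\tilde q-cU,\qquad W=\phi\tilde q^2-2cU\tilde q-eU^2 .
\]
Since $U'=-p$ and $\dv e=1+c^2$, we have
\[
\dv W=2A\dv\tilde q+\Bigl(\phi'-\frac{n\phi}r\Bigr)\tilde q^2
-2c'U\tilde q+2cp\tilde q+2eUp-(1+c^2)U^2 .
\]
By Lemma \ref{level}(b),
\[
\av{Q(u)}\geq2A\,(\dv\tilde q-d\,y)-A^2+d(N-d)Z^2 .
\]
We subtract, and we use the identity $e=c'+c\phi+cd/r$ from Lemma
\ref{bessel}(ii). The terms in $U^2$ cancel, and we are left with
\begin{align*}
\av{Q(u)}-U^2-\dv W\ \geq\ {}&d(N-d)Z^2-2d\phi\tilde qy
+\Bigl(\frac{n\phi}r-\phi'-\phi^2\Bigr)\tilde q^2-2cp\tilde q\\
&+2U\Bigl[(c'+c\phi)(\tilde q-p)+c\,d\Bigl(y-\frac pr\Bigr)\Bigr].
\end{align*}
The last line is nonnegative by Lemmas \ref{bessel}(ii) and \ref{level}(c). Since
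$M_4=2cr^2$, Lemma \ref{key} shows that the remaining terms on the right add up to
at least $\kappa\,\tilde q(\tilde q-p)\geq\kappa\,q(q-p)$. Finally $sW$ tends to
$0$ at the origin, and $W=\phi\tilde q^2\geq0$ at $r_O$. Integrating against
$s\,dr$, we obtain
\begin{equation}\label{rem2}
\int_OQ(u)-u^2\ \geq\ \int_0^{r_O}\kappa\,q(q-p)\,s\,dr\ \geq\ 0 .
\end{equation}

Let now $u$ be a minimizer for $\lambda(\Om)$. In case (i) we choose it
nonnegative and superharmonic by Lemma \ref{super}, and we use the last statement
of Lemma \ref{approx}. In case (ii) we apply Lemma \ref{approx} to $u$ and to $-u$.
In both cases (\ref{rem2}) gives $\lambda(\Om)\geq1$, and in particular
$\lambda(B)=1$. The remainder in (\ref{rem2}) has the same form as in
(\ref{rem1}), so the case of equality follows as in Theorem \ref{buck}.
\fin

\begin{cor}
If the box $D\subset\R^N$ contains a ball of volume $m$, the problem
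$\min\{\lambda(\Om):\Om\in C_m(D)\}$ has a solution, and its solutions are exactly
the balls of volume $m$ contained in $D$. The minimum is $(|B_R|/m)^{4/N}$, where
$R$ is the only root in $(0,j_1)$ of
\[
\frac{J_{N/2}(R)}{J_{N/2-1}(R)}+\frac{I_{N/2}(R)}{I_{N/2-1}(R)}
=\frac{2R}{(1-\sigma)(N-1)} .
\]
\end{cor}
\pf Apply Theorem \ref{freq}(i), and rescale the equality $\lambda(B_R)=1$.
\fin

\begin{rem}
Condition (ii) holds for all $\sigma$ if $N\leq4$, for $\sigma\geq0$ if $N=5$, and
for $\sigma\geq3/4$ in every dimension. When neither (i) nor (ii) holds, we do not
know whether $\lambda(\Om)\geq\lambda(B)$. The proof would need Lemma
\ref{level}(e) for $\tilde q$, whereas Theorem \ref{geo} provides it for $q$.
\end{rem}

\section{Maximizing a Functional given by an Integral.}

The compliance is the integral of the deflection of the plate under a unit load.
Equivalently,
\[
T(\Om)=\max_{u\in V(\Om)}\int_\Om2u-Q(u).
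\]
For this functional we do not need Theorem \ref{geo}.

\begin{teo}\label{SV}
Let $N\geq2$ and $-1/(N-1)<\sigma<1$. Let $\Om\subset\R^N$ be a bounded Lipschitz
domain, and let $B$ be a ball of the same volume. Then $T(\Om)\leq T(B)$, with
equality only if $\Om$ is a ball.
\end{teo}
\pf Let $B=B_R$. Let $v\in V(B)$ be the radial function with $-v'=rz_0$, where
$z_0=C-r^2/(2N(N+2))$. Since $d<N$, we can choose the constant $C$ so that
$A:=-\Delta v-d\,z_0$ vanishes at $R$. Then
\[
A=\frac{(N+2-d)(R^2-r^2)}{2N(N+2)},\qquad(N-d)z_0-A=\frac{r^2}{N(N+2)},
\]
and $Q(v)=A^2+d(N-d)z_0^2$.

Let $(O,u)$ be a regular pair with $r_O\leq R$, and put $y=\av{|z|}$. By Lemma
\ref{level}(b),(c),
\begin{align*}
\av{Q(u)}+Q(v)&\geq2A\,(\dv\tilde q-d\,y)+2d(N-d)z_0y\\
&=2\dv(A\tilde q)+2|A'|\tilde q+\frac{2d\,r^2}{N(N+2)}\,y\\
&\geq2\dv(A\tilde q)+2|A'|(\tilde q-p)+\frac{2r}N\,p .
\end{align*}
We have $A\tilde q\geq0$ at $r_O$ and $\int_0^{r_O}\frac rN\,p\,s\,dr=\int_Ou$.
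Therefore
\[
\int_O2u-Q(u)\leq\int_BQ(v)-2\int_0^{r_O}|A'|(\tilde q-p)\,s\,dr,
\]
and every step is an equality for the pair $(B,v)$. Since
$\int_\Om2u-Q(u)\leq\int_{\{u>0\}}2u-Q(u)$, Lemma \ref{approx} gives
$T(\Om)\leq\int_BQ(v)=T(B)$.

Suppose that equality holds, and let $u$ be the maximizer. Smaller balls have
smaller compliance, so $|\{u>0\}|=|\Om|$ as in Theorem \ref{buck}. In the variable
$t=U(r)$, the last integral is at least
$\int|A'|\,s\,\bigl(|\Sigma_r|^2/s^2-1\bigr)\,dt$. As in Theorem \ref{buck},
Fatou's lemma then shows that $\Om$ is a ball.
\fin

\begin{thebibliography}{99}

\bibitem{AFM} V.~Agostiniani, M.~Fogagnolo, L.~Mazzieri, Minkowski inequalities
via nonlinear potential theory, \emph{Arch. Ration. Mech. Anal.} 244 (2022),
51--85.

\bibitem{AB} M.~S.~Ashbaugh, R.~D.~Benguria, On Rayleigh's conjecture for the
clamped plate and its generalization to three dimensions, \emph{Duke Math. J.} 78
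(1995), 1--17.

\bibitem{BrL} H.~J.~Brascamp, E.~H.~Lieb, On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave
functions, and with an application to the diffusion equation,
\emph{J. Funct. Anal.} 22 (1976), 366--389.

\bibitem{Br1} S.~Brendle, The isoperimetric inequality for a minimal submanifold
in Euclidean space, \emph{J. Amer. Math. Soc.} 34 (2021), 595--603.

\bibitem{Br2} S.~Brendle, The logarithmic Sobolev inequality for a submanifold in
Euclidean space, \emph{Comm. Pure Appl. Math.} 75 (2022), 449--454.

\bibitem{BL} D.~Buoso, P.~D.~Lamberti, Shape deformation for vibrating hinged
plates, \emph{Math. Methods Appl. Sci.} 37 (2014), 237--244.

\bibitem{Ch} L.~M.~Chasman, An isoperimetric inequality for fundamental tones of
free plates, arXiv:1004.0016.

\bibitem{DSZ} G.~Dai, Y.~Sun, Y.~Zhang, Rayleigh's conjecture for clamped plates
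in dimensions four and five, arXiv:2611.29957.

\bibitem{DSZ2} G.~Dai, Y.~Sun, Y.~Zhang, Proof of the P\'olya--Szeg\H{o}
conjecture up to dimension 47, arXiv:2611.15243.

\bibitem{EHL} P.~Exner, E.~M.~Harrell, M.~Loss, Optimal eigenvalues for some
Laplacians and Schr\"odinger operators depending on curvature,
\emph{Oper. Theory Adv. Appl.} 108 (1999), 47--58.

\bibitem{GGS} F.~Gazzola, H.-C.~Grunau, G.~Sweers, \emph{Polyharmonic Boundary
Value Problems}, Lecture Notes in Math. 1991, Springer, 2010.

\bibitem{Gri} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman,
1985.

\bibitem{Na} N.~S.~Nadirashvili, Rayleigh's conjecture on the principal frequency
of the clamped plate, \emph{Arch. Ration. Mech. Anal.} 129 (1995), 1--10.

\bibitem{PS} E.~Parini, A.~Stylianou, On the positivity preserving property of
hinged plates, \emph{SIAM J. Math. Anal.} 41 (2009), 2031--2037.

\bibitem{Su} D.~Suragan, Rayleigh's conjecture in dimensions four and five,
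arXiv:2611.11250.

\bibitem{Ta} G.~Talenti, Elliptic equations and rearrangements,
\emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 3 (1976), 697--718.

\bibitem{VG} N.~Van Goethem, Variational problems on classes of convex domains,
arXiv version, March 2007.

\bibitem{Wa} G.~N.~Watson, \emph{A Treatise on the Theory of Bessel Functions},
2nd ed., Cambridge University Press, 1944.

\bibitem{six} Rayleigh's conjecture for clamped plate in dimensions six and
higher, preprint, arXiv:2612.19965.

\end{thebibliography}
\end{document}
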